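# Minimax Rates for Mixture Weights and the Null Eigenspace in Multi-Manifold Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the mixture weights of intersecting manifolds can be estimated from $n$ unlabeled points. The problem is equivalent to estimating, componentwise, an orthonormal basis of the null eigenspace of the tensorized Laplace–Beltrami operator. Let the components be $d$-dimensional with bounded $C^k$ charts, cross at angles bounded away from zero, and carry $C^s$ densities, where $s\ge2$ and $k\ge s+1$. An oracle that knows the components attains the rate $n^{-1/2}$. Without this knowledge, we prove that the minimax rate is
$$n^{-1/2}+n^{-\frac{(k+1)(s+1)}{d+2s+1}},$$
up to logarithmic factors. Unknown membership therefore costs a power of $n$ exactly when $d>2k(s+1)+1$, and it does so even for two hypersurfaces crossing almost orthogonally. Below this dimension, our estimator is asymptotically equivalent to the oracle. This answers, for the null eigenspace, a question of Chen and Li (2026).

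## 1 Introduction

Multi-manifold clustering (MMC) starts from an unlabeled sample of a mixture $\mu=\sum_{j=1}^Nw_j\mu_j$ whose components live on manifolds $\mathcal M_1,\dots,\mathcal M_N$ that may cross. Spectral methods for MMC aim at the tensorized Laplace–Beltrami operator $\Delta_{\mathcal M}=\bigoplus_jw_j\Delta_{\mathcal M_j}$ of García Trillos, He and Li (2023). The clusters are read from its null eigenspace, which has the orthonormal basis $w_j^{-1/2}\mathbf 1_{\mathcal M_j}$. Estimating this basis on each component amounts to estimating the cluster proportions $w_j$.

Existing theory does not determine the difficulty of this task. Arias-Castro, Lerman and Zhang (2017) recover labels away from the intersections, and Aamari and Berenfeld (2024) separate strata of different dimensions. Bungert and Slepčev (2025) identify the limits of standard graph Laplacians on intersecting manifolds. On a single manifold, minimax rates are known for the support (Aamari and Levrard, 2019) and for nonzero eigenpairs (García Trillos, Li and Venkatraman, 2025; Chaubet and Divol, 2025).

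The closest work is Chen and Li (2026). For a simple nonzero eigenpair of $\Delta_{\mathcal M}$, they prove the lower bound $n^{-s/(d+2s)}$ and attain it with known components. For unknown components, they give the rate $n^{-1/(2.5d-1)}$ in a graph norm. Their lower bound perturbs one density on a fixed manifold, so it does not involve membership. They ask whether unknown membership has an intrinsic statistical cost, and they ask for a minimax theory of eigenspaces that span several components. We settle both questions for the null eigenspace. The answer is governed by
$$\beta:=\frac{(k+1)(s+1)}{d+2s+1},\qquad d_\star:=2k(s+1)+1,$$
where $\beta<1/2$ if and only if $d>d_\star$.

The first contribution is a lower bound of order $n^{-\beta}$, up to logarithms (Theorem 1). We move mass between two components in a thin band around their intersection, and hide the change by a small random diffeomorphism of the ambient space.

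The second contribution is an estimator that attains this rate without labels or known manifolds (Theorem 3). For $d<d_\star$, it differs from the unobserved cluster frequencies by $o(n^{-1/2})$.

The exponent has an informal explanation. With $h=n^{-1/d}$, the sample locates a component to within $h^k$ and its tangent planes to within $h^{k-1}$. A point at distance $t\ll h^k$ from a crossing can be assigned only if another observation happens to fall within $t/h^{k-1}$ of it. This has probability about $(t/h^k)^d$. A $C^s$ perturbation in the band of width $t$ moves mass $t^{s+1}$, and the assignable points carry information $nt^{2s+1}(t/h^k)^d$ about it. Setting the information equal to one gives $t^{s+1}=n^{-\beta}$.

Several ingredients come from other problems. Locally, $w_j$ is the mass of an atom observed through noise, as in Gugushvili, van Es and Spreij (2011). Here, however, the noise is the unknown position of a manifold and is shared by neighboring points. Unusually close pairs and moment matching also govern variance estimation under random design (Shen, Gao, Witten and Han, 2020). Our estimator uses augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994), a higher-order correction in the spirit of Robins, Li, Tchetgen and van der Vaart (2008), and multilevel telescoping (Giles, 2008).

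### 1.1 Notation and Assumptions

Fix integers $N\ge2$, $1\le d<D$, $s\ge2$ and $k\ge s+1$, and a constant $L\geq 1$. Let $P_{j,x}$ be the orthogonal projection onto $T_x\mathcal M_j$.

**Assumption 1 (Components).** Each $\mathcal M_j\subset B(0,L)\subset\mathbb R^D$ is a smooth, compact, connected $d$-manifold without boundary. For every $x\in\mathcal M_j$, there is a map $g_x$ from the ball of radius $1/L$ in $T_x\mathcal M_j$ to the normal space, with $g_x(0)=0$, $Dg_x(0)=0$, and derivatives of order at most $k$ bounded by $L$. The graph $\{x+y+g_x(y)\}$ lies in $\mathcal M_j$ and contains $\mathcal M_j\cap B(x,1/L)$.

**Assumption 2 (Crossings).** If $i\ne j$, $x\in\mathcal M_i$, $x'\in\mathcal M_j$ and $|x-x'|\le1/L$, then $\|P_{i,x}-P_{j,x'}\|\ge1/L$.

**Assumption 3 (Weights and densities).** We have $w_j\ge1/L$ and $d\mu_j=\rho_j\,d\mathrm{vol}$ with $\rho_j\ge1/L$. In the above charts, the derivatives of $\rho_j$ of orders $0,\dots,s$ are bounded by $L$.

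Let $\mathcal P$ be the class of such mixtures. Compared with Chen and Li (2026), we take equal dimensions, bound the embeddings in $C^k$, and extend the angle condition to near-intersections. Assumption 1 bounds the reach from below. The mixtures in our lower bound also satisfy all three of their assumptions, with fixed constants.

We observe an independent sample $\mathcal X_n=(X_1,\dots,X_n)$ from $\mu\in\mathcal P$. The unobserved number of points drawn from $\mathcal M_j$ is $\widehat n_j$. Weight vectors are compared up to a permutation $\pi$:
$$d_{\rm wt}(\widehat w,w):=\min_\pi\max_j|\widehat w_{\pi(j)}-w_j|.$$

The component operators are $\Delta_{\mathcal M_j}f=-\rho_j^{-1}\operatorname{div}(\rho_j^2\nabla f)$. An $L^2(\mu)$-orthonormal basis of $\ker\Delta_{\mathcal M}$, viewed as a map into $\mathbb R^N$, equals $w_j^{-1/2}Oe_j$ on $\mathcal M_j$ for some orthogonal matrix $O$. Following Chen and Li, we treat functions componentwise. An estimator of the basis is then a list of maps $\widehat F_1,\dots,\widehat F_N:\mathbb R^D\to\mathbb R^N$, with loss
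$$d_{\rm null}(\widehat F,\mu):=\min_{\pi,O}\Big(\sum_{j=1}^N\big\|\widehat F_{\pi(j)}-w_j^{-1/2}Oe_j\big\|^2_{H^1(\mathcal M_j)}\Big)^{1/2}.$$
Neither loss requires the estimator to label any individual point.

Constants $c,C$ depend only on $N,d,D,s,k,L$, and $n$ is always sufficiently large.

### 1.2 Main Results

If the labels or the manifolds are known, the frequencies $\widehat n_j/n$ are observed. The minimax rate in both losses is then $n^{-1/2}$ in every dimension. Our first result shows that this rate can be out of reach otherwise.

**Theorem 1 (Lower bound for the weights).** There is $L_0=L_0(N,d,D,s,k)$ such that, for $L\ge L_0$,
$$\inf_{\widehat w}\sup_{\mu\in\mathcal P}\mathbb E\,d_{\rm wt}(\widehat w,w)\ge c\Big(n^{-1/2}+\frac{n^{-\beta}}{(\log n)^{6s+8}}\Big),$$
where the infimum is over all measurable functions of $\mathcal X_n$.

**Corollary 2 (Lower bound for the null eigenspace).** The same bound holds for $\inf_{\widehat F}\sup_{\mu\in\mathcal P}\mathbb E\,d_{\rm null}(\widehat F,\mu)$. It remains true with $L^2$ in place of $H^1$.

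The exponent cannot be improved.

**Theorem 3 (Upper bound without labels).** There is an estimator $\widehat w$, depending only on $\mathcal X_n$ and the class parameters, such that
$$\sup_{\mu\in\mathcal P}\mathbb E\,d_{\rm wt}\Big(\widehat w,\big(\tfrac{\widehat n_j}{n}\big)_{j\le N}\Big)\le C\Big(\frac{\log n}n\Big)^{\beta}+\frac C{\sqrt n}\Big(\frac{\log n}n\Big)^{k/(2d)}.\tag{1}$$
Consequently, the minimax risks for $d_{\rm wt}$ and $d_{\rm null}$ are at most $C\{n^{-1/2}+(\log n/n)^\beta\}$.

**Corollary 4 (Critical dimension).** If $d<d_\star$, then, after matching the labels, $\sqrt n(\widehat w-w)$ has the oracle limit law $\mathcal N(0,\operatorname{diag}(w)-ww^{\mathsf T})$. If $d>d_\star$ and $L\ge L_0$, then both minimax risks equal $n^{-\beta+o(1)}$, with $\beta<1/2$.

For $C^2$ densities on $C^3$ manifolds, $\beta=12/(d+5)$ and $d_\star=19$. In dimension $25$, for example, the minimax exponent is $2/5$. Counting the labels obtained from an optimal support estimate guarantees only the exponent $k/d=3/25$.

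Section 2 proves the lower bounds, and Section 3 constructs the estimator. Section 4 lists what remains open. The appendices contain the auxiliary lemmas.

## 2 Minimax Lower Bound

Until Section 2.3, assume $d>d_\star$. We work in $\mathbb R^{d+1}\subset\mathbb R^D$, with coordinates $x=(z,u,v)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R$. Set
$$h:=(n\log n)^{-1/d},\qquad\delta:=\frac{h^k}{\log^2n},\qquad t:=\Big(\frac{\delta^d}n\Big)^{1/(d+2s+1)},\qquad m:=\lceil2\log_2n\rceil.\tag{2}$$
Since $(t/\delta)^{d+2s+1}=1/(n\delta^{2s+1})$ and $d>k(2s+1)$, we have $t\ll\delta\ll h$.

### 2.1 Distribution Construction

#### 2.1.1 An Orthogonal Crossing

Round the corners of the rectangles $[-3,3]\times[0,6]$ and $[0,6]\times[-3,3]$. Their boundaries $\mathcal K_1,\mathcal K_2$ are smooth curves that cross orthogonally at two points. Let $\mathcal S\subset\mathbb R^d$ be a smooth closed convex hypersurface with reach greater than $10$. We choose it to contain the flat piece $[-2,2]^{d-1}\times\{0\}$, with unit normal $\mathbf n=e_d$ there. Define
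$$\mathcal M_j^0:=\{(p+u\,\mathbf n(p),v):p\in\mathcal S,\ (u,v)\in\mathcal K_j\},\qquad j=1,2.$$
These hypersurfaces cross orthogonally. In the cube $[-1,1]^{d+1}$, they are the flat sheets $\{v=0\}$ and $\{u=0\}$. Let the other $N-2$ components be disjoint, distant spheres, and let $\nu_0$ be the normalized volume measure on the union.

#### 2.1.2 The Mass Transfer

For $a\in h\mathbb Z^{d-1}\cap[-\frac12,\frac12]^{d-1}$, identified with $(a,0,0)$, define the cell $Q_a:=a+h(-\frac14,\frac14)^{d+1}$. Fix a nonzero smooth $\zeta_0\ge0$ supported in $(-\frac1{16},\frac1{16})^{d-1}$, and put $\zeta(z):=\sum_a\zeta_0((z-a)/h)$. Then $\int\zeta\asymp1$.

Lemma 14 provides $\psi\in C^s(\mathbb R)$, supported in $[-1,1]$, such that
$$\int\psi P=P(0)\ \text{ for all polynomials }P\text{ of degree at most }m,\qquad\|\psi\|_{C^s}\le Cm^{4s+4}.\tag{3}$$
Put $\kappa:=t^s(\log n)^{-4s-5}$. Let $\sigma$ be the signed measure with density $\kappa\zeta(z)\psi(u/t)$ on the first flat sheet and density $-\kappa\zeta(z)\psi(v/t)$ on the second. These densities have $C^s$ norm at most $C/\log n$ and supremum norm at most $Ct^s/\log n$.

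For $\lambda\in[0,1]$, the measure $\nu_\lambda:=\nu_0+\lambda\sigma$ is a probability measure. Its first weight is
$$w_1(\lambda)=w_1(0)+\lambda\epsilon_n,\qquad\epsilon_n:=\kappa t\int\zeta\ \ge\ \frac{c\,n^{-\beta}}{(\log n)^{6s+8}}.\tag{4}$$
The inequality follows from $t^{d+2s+1}=n^{-k-1}(\log n)^{-k-2d}$ and $d>d_\star$.

#### 2.1.3 The Random Deformation

For each cell, take a random power series
$$G_a(\omega):=\sum_{\alpha\in\mathbb N_0^{d+1}}\gamma_{a,\alpha}\,\omega^\alpha,$$
where all coefficients are independent $\mathcal N(0,I_2)$ vectors. For a series $G$ with coefficients $\gamma_\alpha$, write $\|G\|_*:=\sum_\alpha2^{-|\alpha|}|\gamma_\alpha|$. On the complex polydisc of radius $1/4$, each derivative of $G$ of fixed order is bounded by $C\|G\|_*$. Moreover, $2^{-d-1}\|G_a\|_*$ is a convex combination of the variables $|\gamma_{a,\alpha}|$. Jensen's inequality therefore gives
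$$\mathbb P(\|G_a\|_*>r)\le2e^{-cr^2}.\tag{5}$$

Fix a smooth function $b$, supported in $(-\frac14,\frac14)^{d+1}$ and equal to one on $[-\frac18,\frac18]^{d+1}$. Define
$$\Phi(x):=x+\delta\sum_ab\Big(\frac{x-a}h\Big)\Big(0,\,G_a\Big(\frac{x-a}h\Big)\Big).$$
This map moves only the coordinates $(u,v)$.

By (5), the event $\mathcal G:=\{\max_a\|G_a\|_*\le\log n\}$ has probability $1-o(1)$. On $\mathcal G$, we have $\|\Phi-\mathrm{id}\|_{C^k}\le C/\log n$. Thus $\Phi$ is a smooth diffeomorphism, and the manifolds $\Phi(\mathcal M_j^0)$ are $o(1)$-close to $\mathcal M_j^0$ in $C^k$. Since $k\ge s+1$, the tangential Jacobians are $o(1)$-close to one in $C^s$. Hence, on $\mathcal G$, the pushforward $\Phi_\#\nu_\lambda$ belongs to $\mathcal P$ whenever $L\ge L_0$, where $L_0$ depends only on the reference configuration. It has the same weights as $\nu_\lambda$.

### 2.2 Verification of Indistinguishability

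Draw $Y_1,\dots,Y_n$ independently from $\nu_\lambda$, independently of $\Phi$. Let $\mathbb P_\lambda$ be the law of $(\Phi(Y_1),\dots,\Phi(Y_n))$. We do not condition on $\mathcal G$ in this subsection.

**Proposition 5 (Total variation bound).** For all $\lambda\in[0,1]$, $\operatorname{TV}(\mathbb P_\lambda,\mathbb P_0)\le C/\log n$.

Fix a measurable function $T$ of the observations with values in $[0,1]$. With $S:=d\sigma/d\nu_\lambda$, differentiation of the product measure gives
$$\frac d{d\lambda}\mathbb E_\lambda T=\sum_{i=1}^n\mathbb E_\lambda[T\,S(Y_i)].\tag{6}$$
We have $|S|\le Ct^s/\log n$. Also, $S$ vanishes outside the tube $\mathcal T:=\{\zeta(z)>0,\ |u|\le t,\ |v|\le t\}$, and $\nu_\lambda(\mathcal T)\le Ct$.

We split (6) according to how crowded the neighborhood of $Y_i$ is. Put $\bar x:=(z,0,0)$ for $x\in\mathcal T$, and $\bar x:=x$ otherwise. Then $|Y_l-\bar Y_l|\le t$. For $Y_i\in\mathcal T\cap Q_a$, define
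$$\Xi_i:=\prod_{l\ne i:\,Y_l\in Q_a}\frac{B_0h}{|\bar Y_l-\bar Y_i|+t},\qquad B_0:=3\sqrt{d+1}.$$
Every factor is at least one. Call $Y_i$ *exposed* on the event $E_i:=\{Y_i\in\mathcal T,\ \Xi_i>\delta/t\}$. This event depends only on $\bar Y_1,\dots,\bar Y_n$.

**Lemma 6 (Exposed points).** We have $\mathbb E_\lambda\big(\sum_iS(Y_i)\mathbf 1_{E_i}\big)^2\le C/\log^2n$.

*Proof.* The image of $\sigma$ under $x\mapsto\bar x$ is zero, because the two sheets carry opposite masses over each $z$. Given $\bar Y_1,\dots,\bar Y_n$, the variables $S(Y_i)$ are therefore independent and centered. All cross terms vanish.

Let $q:=d-1/\log n$. Since $|\bar Y_l-\bar Y_i|+t\ge|Y_l-\bar Y_i|$, independence gives, for $Y_i\in\mathcal T\cap Q_a$,
$$\mathbb E_\lambda[\Xi_i^q\mid Y_i]\le\Big(1+\int_{Q_a}\Big(\frac{B_0h}{|x-\bar Y_i|}\Big)^qd\nu_\lambda(x)\Big)^n\le(1+Ch^d\log n)^n\le C.$$
The ratio $\delta/t$ is at most a power of $n$. Markov's inequality thus yields $\mathbb P(E_i\mid Y_i)\le C(t/\delta)^q\le C(t/\delta)^d$. The diagonal terms sum to at most
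$$Cn\cdot\frac{t^{2s}}{\log^2n}\cdot t\cdot\Big(\frac t\delta\Big)^d=\frac C{\log^2n},$$
by (2). ∎

**Lemma 7 (Unexposed points).** We have $|\mathbb E_\lambda[T\,S(Y_1)\mathbf 1_{E_1^c}]|\le Cn^{-2}$.

*Proof.* Condition on $Y_2,\dots,Y_n$, and set $H(x):=\mathbb E_\Phi T(\Phi(x),\Phi(Y_2),\dots,\Phi(Y_n))$. The conditional expectation of interest is
$$\kappa\int\zeta(z)\,\mathbf 1\{\Xi_1\le\delta/t\}\int\psi(\xi/t)\,[H(z,\xi,0)-H(z,0,\xi)]\,d\xi\,dz,\tag{7}$$
where $\Xi_1$ depends only on $z$. Fix $x_0=(z,0,0)\in Q_a$ with $\zeta(z)>0$ and $\Xi_1\le\delta/t$. We first isolate a part of $\Phi$ that moves $x_0$ and fixes the other observations.

Write $\omega_0:=(x_0-a)/h$ and $\omega_l:=(Y_l-a)/h$, and define the polynomial
$$\varphi(\omega):=\prod_{l\ge2:\,Y_l\in Q_a}\frac{\langle\omega_l-\omega,\ \omega_l-\omega_0\rangle}{|\omega_l-\omega_0|^2}.$$
It equals one at $\omega_0$ and vanishes at each $\omega_l$ in the product.

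Each factor of $\Xi_1$ is at most $\delta/t$, so $|\bar Y_l-x_0|+t\ge4t$. It follows that $|Y_l-x_0|\ge\frac12(|\bar Y_l-x_0|+t)$. The coefficients of the $l$-th factor of $\varphi$ have $\ell^1$ norm at most $\frac54\sqrt{d+1}/|\omega_l-\omega_0|$, which is at most the $l$-th factor of $\Xi_1$. The $\ell^1$ norm of coefficients is submultiplicative, so
$$\|\varphi\|_{\ell^2}\le\|\varphi\|_{\ell^1}\le\delta/t.$$
Hence $I-(t/\delta)^2\varphi\varphi^{\mathsf T}$ is a covariance operator on coefficient sequences. We may therefore realize
$$G_a=G'+(t/\delta)Z\varphi,$$
where $G'$ is a Gaussian series and $Z\sim\mathcal N(0,I_2)$ is independent of it. Since $\|G'\|_*\le\|G_a\|_*+|Z|$, the event $\|G'\|_*>\log n$ has probability $O(n^{-2})$.

Condition on the other cells and on $G'$, with $\|G'\|_*\le\log n$. This fixes $\Phi(Y_2),\dots,\Phi(Y_n)$. Let $\mathbf e$ be either coordinate vector of the $(u,v)$-plane. For $|\xi|\le t$, the $(u,v)$-part of $\Phi(x_0+\xi\mathbf e)$ has law $\mathcal N(A(\xi),\Sigma(\xi)^2I_2)$, where
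$$A(\xi):=\xi\mathbf e+\delta G'(\omega_0+\xi\mathbf e/h),\qquad\Sigma(\xi):=t\,\varphi(\omega_0+\xi\mathbf e/h).$$
Both functions are holomorphic on the complex disc $|\xi|\le2t$. On that disc,
$$|A(\xi)-A(0)|\le2t+\frac{Ct\delta\log n}h\le3t,\qquad\Big|\frac{\Sigma(\xi)}t-1\Big|\le\frac{C\delta}h=o(1).$$
The Gaussian density at $y\in\mathbb R^2$ thus extends holomorphically in $\xi$, with modulus at most $Ct^{-2}\exp(-|y-A(0)|^2/(4t^2))$. Consequently, the conditional expectation of $T$ extends to a holomorphic function bounded by $C$ on $|\xi|\le2t$. By Cauchy's estimates, it is within $C2^{-m}\le Cn^{-2}$ of its Taylor polynomial of degree $m$ on $|\xi|\le t$.

Apply (3) to this polynomial, and average over $G'$ and the other cells. We obtain
$$\Big|\int\psi(\xi/t)H(x_0+\xi\mathbf e)\,d\xi-tH(x_0)\Big|\le Ct\|\psi\|_\infty n^{-2}.$$
The term $tH(x_0)$ is the same for both choices of $\mathbf e$, so it cancels in (7). Since $\kappa t\|\psi\|_\infty\le1$, the lemma follows. ∎

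*Proof of Proposition 5.* By Cauchy–Schwarz and Lemmas 6 and 7, the derivative (6) is at most $C/\log n+C/n$ in absolute value. Integrate over $\lambda$ and take the supremum over $T$. ∎

### 2.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Suppose first that $d>d_\star$, and let $\lambda_i:=i/N$ for $i=0,\dots,N$. Let $M_i$ be the event that every entry of $\widehat w$ is at distance at least $\epsilon_n/(2N)$ from $w_1(\lambda_i)$. The estimator has only $N$ entries, so one of these $N+1$ events always occurs. Thus $\mathbb P_0(M_i)\ge1/(N+1)$ for some $i$.

By Proposition 5, the event $M_i\cap\mathcal G$ has probability at least $1/(N+1)-o(1)$ when $\lambda=\lambda_i$. Hence there is a realization of $\Phi$ in $\mathcal G$ such that $M_i$ has probability at least $1/(2N+2)$ under $\mu=\Phi_\#\nu_{\lambda_i}\in\mathcal P$. The risk at this $\mu$ is at least $c\epsilon_n$, and (4) gives the second term of the bound.

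For the first term, in any dimension, take $N$ disjoint spheres with uniform densities and equal weights. Transfer weight $\lambda c_1n^{-1/2}$ from the second sphere to the first. The Kullback–Leibler divergence between the sample laws is $O(c_1^2)$. For small $c_1$, Pinsker's inequality and the same argument give the bound $cn^{-1/2}$, even when the labels and manifolds are disclosed. For $d\le d_\star$, this term dominates the second. ∎

*Proof of Corollary 2.* In each construction, a fixed open piece $U$ of the first component is common to all hypotheses. Given $\widehat F$, take the mean of $|\widehat F_j|$ over $U$, clip it to $[1,\sqrt L]$, and let $\widehat w_j$ be its inverse square. Since $|w_1^{-1/2}Oe_1|=w_1^{-1/2}$, the quantity $\min_j|\widehat w_j-w_1|$ is at most $C$ times the $L^2$ version of $d_{\rm null}$. The preceding proof bounds exactly this minimum from below. ∎

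## 3 A Matching Estimator without Labels

Split the sample into five blocks of nearly equal size. Block 1 estimates the manifolds, and block 2 estimates the densities. Blocks 3 and 4 supply close neighbors for the points of block 5. In this section, we redefine
$$h:=(A_0\log n/n)^{1/d},\qquad\delta:=C_0h^k,\qquad\eta:=h^{sd/(d+2s)},$$
where $A_0$ and then $C_0$ are large constants. Since $k\ge3$, we have $\delta\ll h^2$.

### 3.1 Preliminary Estimates

Fix a countable family of configurations that satisfy Assumptions 1 and 2 and are dense among all such configurations in componentwise Hausdorff distance. Let $(\widehat{\mathcal M}_j)_{j\le N}$ be the first member whose union passes within $h^k$ of every point of block 1. The next three lemmas are proved in Appendix B.

**Lemma 8 (Pilot manifolds).** With probability at least $1-Cn^{-k}$, the following holds after relabeling. Every point of $\mathcal M_j$ is within $Ch^k$ of a point of $\widehat{\mathcal M}_j$ at which the tangent projection differs by at most $Ch$. The same holds with the two manifolds exchanged.

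Condition on this event. We describe the estimation of $w_1$, and write $\bar\mu:=\sum_{j\ge2}w_j\mu_j$.

**Lemma 9 (Local charts).** There are a constant $\varrho>0$ and at most $C$ charts, determined by block 1. Each chart consists of:

- coordinates $(y,v)\in\mathbb R^d\times\mathbb R^{D-d}$ on an open set $V=\{|y|<4\varrho,\ |v|<4\varrho\}$;
- a residual $R:=\langle\mathbf e,v\rangle$, where $\mathbf e$ is a unit vector;
- a cutoff $0\le\chi_0\le1$ supported in $\{|y|\le\varrho,\ |v|\le\varrho\}$;
- a set $\mathcal C\subset\{|y|<4\varrho\}$.

The cutoffs sum to one on $\mathcal M_1$, and each chart has the following properties.

(a) The set $\mathcal M_1\cap V$ is a graph over $\{|y|<4\varrho\}$, on which $|v|\le\delta$ and $R=\xi(y)$, with $\|D^i\xi\|_\infty\le\delta h^{-i}$ for $i\le2$. Under $w_1\mu_1|_V$, the variable $y$ has a density $p$ with $p\ge1/C_0$ and $\|p\|_{C^s}\le C_0$.

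(b) The measure $\chi_0\bar\mu$ is a sum of at most $N-1$ *sheets*. Each sheet is the image of $q(z,R)\,dz\,dR$ under a map $\Gamma$ defined on a box in $\mathbb R^{d-1}\times\mathbb R$, where $\Gamma(z,R)$ has residual $R$. The bi-Lipschitz constant of $\Gamma$ and the norms $\|\Gamma\|_{C^k}$ and $\|q\|_{C^s}$ are at most $C$. The support of $q$ is at distance at least $c$ from the boundary of the box.

(c) Call a point of $V$ an *anchor* if $y\in\mathcal C$ and $|v|\le\delta$. No anchor lies on $\mathcal M_j$ for $j\ge2$. For $|y|\le3\varrho$ and $\delta\le r\le\varrho$, the set $B(y,r)\setminus\mathcal C$ has volume at most $C\delta r^{d-1}$.

Fix one chart. Let $\chi:=\chi_0\,b(v/h^2)$, where now $b$ is smooth, $0\le b\le1$, $b=1$ on the unit ball, and $b=0$ outside the ball of radius two. The new cutoffs still sum to one on $\mathcal M_1$. For $r\ge h^2$, the part of $\operatorname{supp}\chi$ over a ball $B(y_0,r)$ has diameter at most $Cr$. Thus (b) gives, for every interval $I$,
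$$\int\chi\,\mathbf 1\{|y-y_0|\le r,\ R\in I\}\,d\bar\mu\le Cr^{d-1}|I|.\tag{8}$$

**Lemma 10 (Kernels and pilot density).** For $h^2\le r\le\varrho$ and $|y|\le3\varrho$, there are kernels $K_r(y,y')$, determined by block 1, with these properties:

- $K_r(y,y')=0$ unless $y'\in\mathcal C$ and $|y-y'|\le r$;
- $\int K_r(y,y')P(y')\,dy'=P(y)$ for all polynomials $P$ of degree at most $2s+2$;
- $|D_y^iK_r|\le Cr^{-d-i}$ for $i\le3s$.

Moreover, block 2 yields a function $\widehat p$ on $\{|y|\le2\varrho\}$ with $\widehat p\ge1/C_0$ and $\|\widehat p\|_{C^s}\le C_0$. With probability at least $1-Cn^{-k}$, it satisfies $\|\widehat p-p\|_\infty\le C\eta$.

Until Section 3.5, all expectations are conditional on blocks 1 and 2, and both pilot events are assumed to hold.

### 3.2 Construction of the Estimator

We build a function $\Lambda$ that equals one on $\mathcal M_1$ and nearly integrates to zero against $\chi\bar\mu$. Fix a smooth, compactly supported $\phi:\mathbb R\to\mathbb R$ that equals one on $[-1,1]$ and is orthogonal to all polynomials of degree less than $4s$. Such a function is obtained from a plateau function by adding a polynomial times a bump supported in $[2,3]$. Write
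$$\phi_\circ:=\phi(R/\delta),\qquad\phi_T:=\phi((R-R')/T).$$

If $d\le k(2s+1)$, set $\Lambda:=\phi_\circ$. Otherwise, define
$$\gamma:=\frac{d-k(2s+1)}{d+2s+1},\qquad\tau:=h^\gamma,\qquad\tau_*:=\tau^{(d-1)/(2d)},\qquad J:=\Big\lceil\frac{\log_2(1/\tau)}d\Big\rceil.$$
The neighbor radii and residual windows are
$$r_\ell:=2^\ell\tau h,\quad T_\ell:=4^\ell\tau\delta\quad(0\le\ell\le J),\qquad r_*:=\tau_*h,\quad T_*:=\tau_*\delta.$$
All radii lie in $[h^2,h]$, all windows are at most $\delta$, and $r_J\le2r_*$. Since $0<\gamma\le d/(d+2s)$, $d>6s+3$ and $s\ge2$,
$$\eta\le\tau^s,\qquad r_*^s\le\tau^{3s/2}\le\tau^{s+1},\qquad\tau_*^{s+1}\le\tau,\qquad4^{J(s+1)}\le C/\tau.\tag{9}$$
The identities $k+d+\gamma(1-d)=2(s+1)(k+\gamma)=2d\beta$, together with $nh^d\ge1$, give
$$\frac{\delta\tau^{1-d}}n\le CT_0^{2s+2},\qquad T_0^{s+1}\asymp\Big(\frac{\log n}n\Big)^\beta.\tag{10}$$

Let $x'$ have coordinate $y'$ and residual $R'$. For $x\in\operatorname{supp}\chi$ and a function $G(R,R')$, put
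$$W_r(x,x'):=\mathbf 1\{x'\text{ is an anchor}\}\,\frac{K_r(y,y')}{\widehat p(y')},\qquad\mathsf A_r[G](x):=\operatorname*{avg}_{X'\in\text{block 3}}W_r(x,X')\,G(R,R').$$
Let $\alpha(x)$ be the average of $W_{r_*}(x,X'')$ over block 4. Define
$$\Lambda:=\phi_\circ+\mathsf A_{r_J}[\phi_{T_J}-\phi_\circ]+\sum_{\ell=0}^{J-1}\mathsf A_{r_\ell}[\phi_{T_\ell}-\phi_{T_{\ell+1}}]+(1-\alpha)\,\mathsf A_{r_*}[\phi_{T_*}-\phi_\circ].\tag{11}$$
The middle terms use increasingly close anchors to narrow the window from $\delta$ to $T_0$. The last term corrects for the error in $\widehat p$.

Suppose $x\in\mathcal M_1$, and let $x'$ be an observed anchor with $|y-y'|\le r$. By Lemma 9, $|R|\le\delta$ and $|R-R'|\le\delta r/h$. Every bracket in (11) then vanishes, so
$$\Lambda=1\quad\text{on }\mathcal M_1\cap\operatorname{supp}\chi.$$
Let $\widetilde w_1$ be the sum, over all charts, of the average of $\chi\Lambda$ over block 5. It differs from the fraction of block 5 lying on $\mathcal M_1$ by the sum over charts of
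$$U:=\operatorname*{avg}_{X\in\text{block 5}}\chi(X)\Lambda(X)\,\mathbf 1\{X\notin\mathcal M_1\}.\tag{12}$$
It remains to bound the mean and variance of $U$.

### 3.3 Bias

For a function $A(y)$, set
$$\|A\|_\sharp:=\max_{i\le3s}\ h^{2i}\sup_{|y|\le3\varrho/2}|D^iA(y)|.$$
Then $\|AA'\|_\sharp\le C\|A\|_\sharp\|A'\|_\sharp$ and $\|K_r(\cdot,y')\|_\sharp\le Cr^{-d}$.

Call $\theta(R)$ a *$T$-atom* if it is supported in a subinterval of $[-C\delta,C\delta]$ of length at most $CT$ and is orthogonal to all polynomials of degree less than $4s$. For $|a|\le\delta$ and $T\le\delta$, every $\phi^{(i)}((R-a)/T)$ is a $T$-atom.

On a sheet, only those $z$ matter for which $q(z,R)\ne0$ at some $|R|\le C\delta$. For such $z$, the point $(z,0)$ lies in the box. We write $y_z$ for the $y$-coordinate of $\Gamma(z,0)$.

**Lemma 11 (Cancellation across a crossing).** Let $T\le\delta$.

(i) For every $T$-atom $\theta$,
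$$\Big|\int\chi\,A(y)\,\theta(R)\,d\bar\mu\Big|\le CT^{s+1}\|A\|_\sharp\|\theta\|_\infty.$$

(ii) Let $h^2\le r\le h$. On each sheet, let $\theta_{z,y'}$ be functions supported in $[-C\delta,C\delta]$ that are $T$-atoms bounded by $M$ whenever $|y'-y_z|\le2r$. Then
$$\Big|\int\chi\,A(y)\int K_r(y,y')\,\theta_{z,y'}(R)\,dy'\,d\bar\mu\Big|\le CT^{s+1}\|A\|_\sharp M.$$

*Proof.* We prove (i) for the $R$-integral at each fixed $z$ on each sheet. Assume $\|A\|_\sharp=1$. We may also assume that $q(z,R_0)\ne0$ for some $R_0$ in the interval supporting $\theta$.

The function $\widetilde A(y,v):=A(y)b(v/h^2)$ has derivatives of order $i\le3s$ bounded by $Ch^{-2i}$. In $\widetilde A(\Gamma(z,R))$, replace $\Gamma(z,\cdot)$ by its Taylor polynomial of degree $s$ at $R_0$. The error is at most $CT^{s+1}/h^2\le CT^s$. The resulting function of $R$ is within $C(T/h^2)^{3s}$ of a polynomial of degree less than $3s$. This error is also at most $CT^s$, because $T\le Ch^3$.

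Finally, $q(z,\cdot)$ is within $CT^s$ of a polynomial of degree less than $s$. Thus $(\widetilde A\circ\Gamma)\,q$ is within $CT^s$ of a polynomial of degree less than $4s$ on the support of $\theta$. The atom annihilates that polynomial, which proves (i).

For (ii), note that $|y-y_z|\le C\delta\le r$ when $|R|\le C\delta$. Hence only $|y'-y_z|\le2r$ contributes. Apply the fixed-$z$ estimate to $A\,K_r(\cdot,y')$, and integrate over $y'$ and $z$. ∎

**Proposition 12 (Bias).** We have $|\mathbb EU|\le C(\log n/n)^\beta$.

*Proof.* By independence, $\mathbb EU=\int\chi\,\mathbb E\Lambda\,d\bar\mu$. If $d\le k(2s+1)$, Lemma 11(i) gives the bound $C\delta^{s+1}$. This suffices, since $k(s+1)\ge d\beta$ in that range.

Otherwise, put $\varepsilon:=p/\widehat p-1$ and $\varepsilon_r(y):=\int K_r(y,y')\varepsilon(y')\,dy'$. We have $\|\varepsilon\|_\infty\le C\eta$ and $\|\varepsilon\|_{C^s}\le C$, and therefore
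$$\|\varepsilon_r\|_\sharp\le C\eta,\qquad\|\varepsilon_{r_*}-\varepsilon_{r_J}\|_\sharp\le Cr_*^s.\tag{13}$$
To obtain the second bound at a point $y_0$, subtract from $\varepsilon$ its Taylor polynomial of degree $s-1$ at $y_0$. Both kernels reproduce this polynomial for every $y$, so it cancels before we differentiate.

By Lemma 9(a) and (c), $\mathbb E\alpha=1+\varepsilon_{r_*}$, and
$$\bar{\mathsf A}_r[G]:=\mathbb E\,\mathsf A_r[G]=\int K_r(y,y')\,(1+\varepsilon(y'))\,G(R,\xi(y'))\,dy'.$$
Blocks 3 and 4 are independent. Taking expectations in (11) and regrouping gives
$$\mathbb E\Lambda=(\varepsilon_{r_*}-\varepsilon_{r_J}+\varepsilon_{r_*}^2)\,\phi_\circ-\varepsilon_{r_*}\bar{\mathsf A}_{r_*}[\phi_{T_*}]+\bar{\mathsf A}_{r_0}[\phi_{T_0}]+\sum_{\ell=1}^J(\bar{\mathsf A}_{r_\ell}-\bar{\mathsf A}_{r_{\ell-1}})[\phi_{T_\ell}].\tag{14}$$
By Lemma 11, (13) and (9), the first three terms contribute at most
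$$C\delta^{s+1}(r_*^s+\eta^2)+C\eta T_*^{s+1}+CT_0^{s+1}\le CT_0^{s+1}.$$

Consider the $\ell$-th term of the sum, and fix a sheet and $z$. For $|y'-y_z|\le2r_\ell$, Lemma 9(a) gives
$$\frac{\xi(y')-\xi(y_z)}{T_\ell}=\vartheta(y')+O(\tau),\qquad\vartheta(y'):=\frac{\langle\nabla\xi(y_z),y'-y_z\rangle}{T_\ell}=O(2^{-\ell}).$$
Taylor expansion of $\phi$ yields
$$(1+\varepsilon(y'))\,\phi\Big(\frac{R-\xi(y')}{T_\ell}\Big)=\sum_{i=0}^{2s+2}\frac{(-\vartheta(y'))^i}{i!}\,\phi^{(i)}\Big(\frac{R-\xi(y_z)}{T_\ell}\Big)+\theta_{z,y'}(R).$$
Since $\eta\le\tau$, the remainder satisfies $|\theta_{z,y'}|\le C(\tau+2^{-\ell(2s+3)})$. It is a $T_\ell$-atom, because every other term in the identity is a $T_\ell$-atom supported within $CT_\ell$ of $\xi(y_z)$.

The finite sum is a polynomial in $y'$ of degree at most $2s+2$, so $K_{r_\ell}-K_{r_{\ell-1}}$ annihilates it. Apply Lemma 11(ii) to the remainder with each of the two kernels. By (9), the last term of (14) contributes at most
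$$CT_0^{s+1}\sum_{\ell=1}^J4^{\ell(s+1)}\big(\tau+2^{-\ell(2s+3)}\big)\le CT_0^{s+1}.$$
The claim now follows from (10). ∎

### 3.4 Variance

**Proposition 13 (Variance).** We have $\operatorname{Var}U\le C\delta/n+C(\log n/n)^{2\beta}$.

*Proof.* We bound the variance produced by each term of (11) and add the standard deviations. By (8), the term $\phi_\circ$ produces variance at most $C\delta/n$. This settles the case $d\le k(2s+1)$.

A term $\mathsf A_r[G]$ produces a two-sample average with kernel
$$H(x,x'):=\chi(x)\,\mathbf 1\{x\notin\mathcal M_1\}\,W_r(x,x')\,G(R,R').$$
For each anchor, $G(\cdot,R')$ is bounded and supported in a subinterval of $[-C\delta,C\delta]$ of length at most $CT$. Here $T=T_{\ell+1}$ for the telescoping terms, and $T=\delta$ for the other two brackets.

We have $|H|\le Cr^{-d}$ and $\mathbb E|H(x,X')|\le C$. By (8), $\mathbb E|H(X,x')|\le CT/r\le C$. Also $\mathbb E|H|\le CT$: for fixed $z$, the variable $y'$ ranges over a ball of radius $2r$, and then $R$ ranges over an interval of length $CT$. Lemma 15 bounds the variance by
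$$\frac{CT}n\Big(1+\frac1{nr^d}\Big).$$
For the $\ell$-th telescoping term, this is at most $C2^{-\ell(d-2)}\delta\tau^{1-d}/n$. For $r=r_J$ and $r=r_*$, it is at most $C\delta\tau^{1-d}/n$, since $nr^d\ge\tau^{d-1}$.

The product with $\alpha$ gives a three-sample average with kernel $H(x,x')W_{r_*}(x,x'')$, where $H$ has $r=r_*$ and $T=\delta$. The absolute value of this kernel has mean at most $C\delta$. By the preceding bounds and (8), its conditional mean given any $i\ge1$ of the three arguments is at most $Cr_*^{-d(i-1)}$. Since $nr_*^d\ge\tau^{(d-1)/2}$, Lemma 15 bounds the variance by
$$\frac{C\delta}n\Big(1+\frac1{nr_*^d}\Big)^2\le\frac{C\delta\tau^{1-d}}n.$$
The standard deviations of the telescoping terms are geometrically summable. The result follows from (10). ∎

### 3.5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Construct $\widetilde w_j$ for every pilot component, and clip it to $[0,1]$. By (12) and Propositions 12 and 13, its expected distance from the fraction of block 5 lying on $\mathcal M_j$ is at most
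$$C(\log n/n)^\beta+C\sqrt{\delta/n}+Cn^{-k}.$$
The last term accounts for the failure of a pilot event, and it is dominated by the second.

Repeat the construction for the five cyclic rotations of the blocks. Match the five pilot configurations by minimizing the largest Hausdorff distance between corresponding components. On the pilot events, this matching is correct. Indeed, two components at Hausdorff distance $\epsilon$ would have tangent spaces within $C\sqrt\epsilon$ at nearby points, so Assumption 2 forces $\epsilon\ge c$.

Let $\widehat w$ be the average of the five estimates, weighted by the sizes of their evaluation blocks. The same average of the block fractions is $\widehat n_j/n$, which proves (1).

Since $\mathbb E|\widehat n_j/n-w_j|\le n^{-1/2}$, the bound for $d_{\rm wt}$ follows. For $d_{\rm null}$, take the constant maps $\widehat F_j:=\max(\widehat w_j,1/L)^{-1/2}e_j$. ∎

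*Proof of Corollary 4.* If $d<d_\star$, the right side of (1) is $o(n^{-1/2})$, and the multinomial central limit theorem applies. If $d>d_\star$, combine Theorem 1, Corollary 2 and Theorem 3. ∎

## 4 Conclusion & Future Directions

For the mixture weights and the null eigenspace, unknown membership has no first-order cost below dimension $2k(s+1)+1$. Above that dimension, the minimax exponent drops from $1/2$ to $(k+1)(s+1)/(d+2s+1)$. The loss occurs with two components, noiseless data, and crossing angles tending to $\pi/2$.

These results do not settle the question of Chen and Li for nonzero eigenpairs. Since $\beta>4s/(4s+d)$, the term $n^{-\beta}$ is smaller than the error already present for those eigenpairs on a known manifold (Chaubet and Divol, 2025). The exact logarithmic factors remain open, including whether the oracle rate is attained at $d=d_\star$. So do the rates for unequal dimensions, and for classes in which every intersection has codimension at least two. Finally, our pilot step is an exhaustive search, and we make no claim of computational efficiency.

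## References

- E. Aamari and C. Berenfeld. A theory of stratification learning. arXiv:2405.20066, 2024.
- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.
- E. Arias-Castro, G. Lerman and T. Zhang. Spectral clustering based on local PCA. *Journal of Machine Learning Research*, 18, 2017.
- L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.
- Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.
- H. Chen and C. Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.
- N. García Trillos, P. He and C. Li. Large sample spectral analysis of graph-based multi-manifold clustering. *Journal of Machine Learning Research*, 24, 2023.
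- N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- S. Gugushvili, B. van Es and P. Spreij. Deconvolution for an atomic distribution: rates of convergence. *Journal of Nonparametric Statistics*, 23, 2011.
- P. Lancaster and K. Salkauskas. Surfaces generated by moving least squares methods. *Mathematics of Computation*, 37, 1981.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.
- J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.
- Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

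## Appendix A. Auxiliary Tools

**Lemma 14 (Moment-matching profile).** For every $m\ge1$, there is $\psi\in C^s(\mathbb R)$, supported in $[-1,1]$, that satisfies (3).

*Proof.* Let $W(u):=(1-u^2)_+^{s+1}$. Let $Q$ be the polynomial of degree at most $m$ such that $\int QPW=P(0)$ for all $P$ of degree at most $m$.

Markov's polynomial inequality states that $\|Q'\|\le m^2\|Q\|$ in the supremum norm on $[-1,1]$. Hence $|Q|\ge\|Q\|/2$ on a subinterval of length $1/(2m^2)$. It follows that
$$cm^{-2s-4}\|Q\|^2\le\int Q^2W=Q(0)\le\|Q\|.$$
Thus $\|Q\|\le Cm^{2s+4}$. Applying Markov's inequality $s$ more times shows that $\psi:=QW$ satisfies (3). ∎

**Lemma 15 (Variance of a multi-sample average).** Let $U$ be the average of $H(X^{(1)},\dots,X^{(i)})$, with $i\le3$, over all choices of one point from each of $i$ independent i.i.d. samples of sizes comparable to $n$. Then
$$\operatorname{Var}U\le C\,\mathbb E|H|\sum_{\emptyset\ne I\subset\{1,\dots,i\}}n^{-|I|}\,\big\|\mathbb E\big[|H|\,\big|\,X^{(I)}\big]\big\|_\infty.$$

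*Proof.* Two summands that share exactly the arguments in $I$ have covariance $\operatorname{Var}\mathbb E[H\mid X^{(I)}]$. This is zero for $I=\emptyset$, and otherwise it is at most $\mathbb E|H|\cdot\|\mathbb E[|H|\mid X^{(I)}]\|_\infty$. Such pairs form a fraction at most $Cn^{-|I|}$ of all pairs. ∎

## Appendix B. Technical Proofs of Section 3

The pilot configuration takes countably many values, so all choices based on it are measurable.

### B.1 Proof of Lemma 8

Consider $\mathbb R^D$-valued polynomials on $\mathbb R^d$ of degree less than $k$, with the supremum norm on the unit ball. There is $\epsilon_0>0$ such that any $N$ of them satisfy $|Q_i|\ge\epsilon_0\|Q_i\|$ simultaneously on some ball of radius $\epsilon_0$ inside the unit ball. Indeed, $\max_{|\omega|\le1/2}\min_i|Q_i(\omega)|$ is continuous and positive on the compact set of tuples of unit norm, and these polynomials are uniformly Lipschitz.

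For large $A_0$, a union bound over a net shows that the following event has probability at least $1-Cn^{-k}$: every point of every $\mathcal M_j$ is within $\epsilon_0h$ of a point of block 1 on $\mathcal M_j$. Assume this event.

Fix $x\in\mathcal M_j$, and put $\Psi(\omega):=x+h\omega+g_x(h\omega)$ for $|\omega|\le1$. For each $\widehat{\mathcal M}_i$ that meets $B(x,3h)$, use its graph chart at a point of that ball. Let $F_i$ be the normal coordinate minus the graph function. Then $F_i$ has bounded $C^k$ norm, and $|F_i|\asymp\operatorname{dist}(\cdot,\widehat{\mathcal M}_i)$ on $B(x,2h)$. Hence
$$F_i\circ\Psi=Q_i+O(h^k),$$
where $Q_i$ is the Taylor polynomial of degree $k-1$ at zero.

The ball of radius $\epsilon_0$ associated with these polynomials contains the parameter of a sample point. That point is within $h^k$ of some $\widehat{\mathcal M}_i$, so $\|Q_i\|\le Ch^k$ for this $i$. The constant and linear coefficients of $Q_i$ show that $\widehat{\mathcal M}_i$ has a point within $Ch^k$ of $x$ whose tangent projection is within $Ch$ of $P_{j,x}$. Say that $i$ *matches* $x$.

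Assumption 2 for the pilot implies that points of $\mathcal M_j$ within $h$ of each other cannot be matched by different indices. By connectedness, a single index $i(j)$ matches all of $\mathcal M_j$. The nearest-point projection from $\mathcal M_j$ to $\widehat{\mathcal M}_{i(j)}$ is a local diffeomorphism, because the tangent spaces are close. Its image is open and closed, so it is onto. This proves the statement with the two manifolds exchanged.

Finally, suppose $i(j)=i(j')$ with $j\ne j'$. Points of $\mathcal M_j$ and $\mathcal M_{j'}$ with the same projection would then violate Assumption 2. Thus $j\mapsto i(j)$ is a permutation. ∎

### B.2 Proof of Lemma 9

Take the chart centers to be a maximal $\varrho/8$-separated subset of $\widehat{\mathcal M}_1$, where $\varrho$ is chosen below. Choose smooth cutoffs with bounded derivatives, supported in the balls of radius $\varrho/2$ about the centers, that sum to one on the $\varrho/8$-neighborhood of $\widehat{\mathcal M}_1$.

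At a center $\widehat x$, let $y$ be the tangent coordinate. Let $v$ be the normal coordinate minus the graph function of $\widehat{\mathcal M}_1$. This change of variables and its inverse have bounded $C^k$ norms. Locally $\widehat{\mathcal M}_1=\{v=0\}$, and $V\subset B(\widehat x,7\varrho)$ for small $\varrho$.

(a) By Lemma 8 and Assumption 1, $\mathcal M_1$ is locally a graph $v=g(y)$ over $|y|\le5\varrho$, with $\|g\|_\infty\le Ch^k$ and $\|g\|_{C^k}\le C$. The interpolation inequality
$$\|D^ig\|_\infty\le C\big(h^{-i}\|g\|_\infty+h^{k-i}\|D^kg\|_\infty\big)$$
gives the bounds on $\xi=\langle\mathbf e,g\rangle$ for any unit vector $\mathbf e$. The density $p$ is $w_1\rho_1$ times a Jacobian bounded in $C^{k-1}$, and $k-1\ge s$.

(b) Consider each $j\ge2$ for which $\widehat{\mathcal M}_j$ has a point $\widehat x_j$ in $B(\widehat x,10\varrho)$. The other components do not meet $V$. By Assumption 2, some unit tangent vector $u_j$ at $\widehat x_j$ has a component of length at least $1/L$ normal to $T_{\widehat x}\widehat{\mathcal M}_1$.

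A union of $N-1$ sufficiently thin equatorial bands does not cover the unit sphere of this normal space. Hence some unit normal $\mathbf e$ satisfies $|\langle\mathbf e,u_j\rangle|\ge c_1$ for all these $j$, where $c_1$ does not depend on $\varrho$.

For small $\varrho$, Lemma 8 gives a point of $\mathcal M_j$ near $\widehat x_j$ at which the tangential gradient of $R$ has norm at least $c_1/2$. Complete $R$ by $d-1$ linear coordinates $z$ along orthonormal tangent directions perpendicular to this gradient. The inverse function theorem gives a chart $\Gamma$ with the required bounds, on a box of side $c_2$ independent of $\varrho$. For $\varrho\ll c_2$, the middle half of the box covers $\mathcal M_j\cap B(\widehat x,10\varrho)$. The density $q$ is the product of $w_j\chi_0\rho_j$ and a Jacobian, so it is bounded in $C^s$.

(c) Let $\mathcal C$ consist of those $|y|<4\varrho$ for which the point $(y,0)$ has ambient distance greater than $2\delta$ from $\bigcup_{j\ge2}\widehat{\mathcal M}_j$. An anchor is then farther than $\delta$ from this union. For large $C_0$, Lemma 8 shows that it lies on no $\mathcal M_j$ with $j\ge2$.

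If $y\notin\mathcal C$, then $(y,0)$ is within $3\delta$ of a point $\Gamma(z,R)$ in one of the charts from (b). This forces $|R|\le C\delta$, so $(y,0)$ is within $C\delta$ of $\Gamma(z,0)$. As $y$ ranges over a ball of radius $r$, the relevant $z$ lie in a set of diameter at most $Cr$. The excluded part of the ball is therefore covered by $C(r/\delta)^{d-1}$ balls of radius $C\delta$, which gives the volume bound. ∎

### B.3 Proof of Lemma 10

We use moving least squares (Lancaster and Salkauskas, 1981). Let $\mathbf m(\omega)$ be the vector of monomials of degree at most $2s+2$. Let $b_0\ge0$ be a nonzero smooth bump supported in the unit ball. With $\omega=(y'-y)/r$, set
$$M_r(y):=r^{-d}\int_{\mathcal C}b_0(\omega)\,\mathbf m(\omega)\mathbf m(\omega)^{\mathsf T}dy',\qquad K_r(y,y'):=r^{-d}\mathbf 1_{\mathcal C}(y')\,b_0(\omega)\,\mathbf m(0)^{\mathsf T}M_r(y)^{-1}\mathbf m(\omega).$$
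By Lemma 9(c), $M_r(y)$ differs from a fixed positive definite matrix by $O(\delta/r)=o(1)$. Its $i$-th derivatives are $O(r^{-i})$, because the set $\mathcal C$ does not depend on $y$. The three properties of $K_r$ follow.

Now take $r:=h^{d/(d+2s)}$, so that $r^s=\eta$. Let $\widetilde p(y)$ be the average over block 2 of $\mathbf 1\{X'\text{ is an anchor}\}K_r(y,y')$. Its mean is $\int K_r(y,y')p(y')\,dy'=p(y)+O(\eta)$. The summands are bounded by $Cr^{-d}$ and have variance at most $Cr^{-d}$. Also, $\log n/(nr^d)\le\eta^2$.

Bernstein's inequality on a polynomially fine grid, combined with the derivative bound on $K_r$, gives $\sup_{|y|\le2\varrho}|\widetilde p-p|\le C\eta$ with probability at least $1-Cn^{-k}$.

Finally, fix a countable subset of $\{f:f\ge1/C_0,\ \|f\|_{C^s}\le C_0\}$ that is dense in the supremum norm. Let $\widehat p$ be its first element that minimizes the distance to $\widetilde p$ up to $\eta$. Since $p$ belongs to this class, $\|\widehat p-p\|_\infty\le2\|\widetilde p-p\|_\infty+\eta\le C\eta$. ∎
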